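# Exact Limits of Norm-Based Data Selection on a Uniform Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based data selection for CLIP pretraining acts on the second-moment matrix of the retained image embeddings. It has two forms: (1) NormSim₂ aligns this matrix with a downstream target, and (2) NormSim₂-D tries to maximize its Frobenius norm when no target is available. We determine how much any selection rule can achieve on these objectives when the pool is uniform on the unit sphere of $\mathbb R^d$, $d\ge3$.

For every retention rate $\alpha$, the largest shift of the matrix is attained only by **tubes around linear subspaces**. This gives a sharp ceiling on the gain for all targets. For $\alpha\le0.317$ we also find the sharp floor. The optimal subspace has bounded dimension for fixed $\alpha<1/2$ and bounded codimension for fixed $\alpha>1/2$, with an explicit transition in between.

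We then analyze population NormSim₂-D on pools of density at most twice uniform whose second moment is not exactly isotropic. For $\alpha\le1/4$, its excess over the trivial objective value is within a factor $O(\log^2(1/\alpha))$ of optimal. An example in high dimension shows that this order is tight for every step size. The results concern the selection objectives, not downstream accuracy.

## 1 Introduction

Contrastive vision-language models are trained on a filtered fraction of a web pool, and the choice of filter matters. Wang et al. [1] showed that simple scores computed from a teacher's embeddings compete with filters that use external models. One of their scores, NormSim₂, ranks samples by a quadratic form in the image embedding. In their linear model, the leading term of the test loss depends on the selected data only through a second-moment matrix.

When no target is known, their NormSim₂-D uses the retained data as its own target. This is a greedy attempt to maximize the Frobenius norm of that matrix [2]. Neither paper determines how large these objectives can be made, or how far the greedy method falls short.

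Earlier work approaches these questions from three directions.

(1) *Frame theory* calls the squared Frobenius norm the frame potential and characterizes its minimizers [3]. We need its maximizers under a retention constraint. Standard concentration bounds the possible shift by $O(\log(2/\alpha)/d)$, but identifies neither the constant nor the optimal sets.

(2) *Extremal set problems* are the closest. Heilman [4] studied the Gaussian analogue of our functional. He showed that quadratic threshold sets attain the maximum, determined when a ball is locally optimal, and asked whether balls of the best dimension are globally optimal. Our first-order condition and inequality (10) are spherical counterparts of his results. For perimeter, a different functional, Viana [5] proved that tubes are optimal in real projective space.

(3) *Densest-subgraph theory* gives worst-case ratios for greedy peeling [6] and for efficient algorithms in general [7]. These ratios compare total objective values. On our pools every rule obtains $1/d$, and at fixed $\alpha$ selection adds only order $1/d^2$. Such ratios therefore do not separate good rules from random sampling.

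**Our Contributions.** We compute the outer radius of the set of second moments that selection can produce from a uniform pool, and its inner radius for $\alpha\le0.317$. To our knowledge these exact values are new. Two observations drive the proofs.

- An extremal selection thresholds a quadratic form with at most three distinct eigenvalues. This step adapts the use of auxiliary exponential variables and unimodality by Székely and Bakirov [8]; see also Hallman [9].
- With three eigenvalues, the boundary of the selection carries a distribution whose first two moments match those of a Beta law. Comparing third moments gives a direction of improvement, so a maximizer has only two eigenvalues.

We then describe the optimal rank and derive a tight bound for NormSim₂-D.

## 2 Problem Setup

**Pools and selection rules.** Fix $d\ge3$. A pool is a distribution of unit embeddings $x\in\mathbb R^d$, uniform unless stated otherwise. A rule with retention $\alpha\in(0,1)$ is a measurable function $w(x)\in[0,1]$ with $\mathbb Ew=\alpha$. A filter that also uses captions or external models is represented by its probability of keeping a sample given $x$. Put

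$$\Sigma_w=\alpha^{-1}\mathbb E[w(x)xx^\top],\qquad \Delta_w=\Sigma_w-I/d.$$

**Objectives.** For symmetric $A$, let $A^\circ=A-(\operatorname{Tr}A/d)I$. On the uniform pool define

$$\operatorname{Gain}_\alpha(A)=\max_w\operatorname{Tr}(A\Delta_w).$$

The maximum keeps the largest values of $x^\top Ax$. For $A=\Sigma_{\rm target}$ this rule is NormSim₂, and Gain is its advantage over random sampling.

The target-free objective is $\|\Sigma_w\|_F^2=1/d+\|\Delta_w\|_F^2$. We call $\|\Delta_w\|_F^2$ the *excess*.

**NormSim₂-D.** Fix a schedule $1=p_0>\dots>p_n=\alpha$ and let $S_0$ be the whole pool. The set $S_{i+1}$ is the part of $S_i$, of mass $p_{i+1}$, on which $x^\top\Sigma_{S_i}x$ is largest.

**Tubes.** A tube of rank $r\in\{1,\dots,d-1\}$ is a set $\{\|Px\|^2\ge\theta\}$, where $P$ is an orthogonal projection of rank $r$. The variable $D=\|Px\|^2$ has law $\mathrm{Beta}(a,b)$, with $a=r/2$ and $b=(d-r)/2$. Choose $\theta$ so that $\mathbb P(D\ge\theta)=\alpha$. By symmetry, the shift $\Delta_w$ of the tube is a positive multiple of $P^\circ$, and its norm is

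$$\gamma_r(\alpha)=\frac{\mathbb E[D-r/d\mid D\ge\theta]}{\|P^\circ\|_F}
=\frac{2\theta^a(1-\theta)^b}{\alpha\,\mathrm B(a,b)\sqrt{d\,r(d-r)}}.$$

Let $\gamma^*(\alpha)=\max_r\gamma_r(\alpha)$. A rank attaining this maximum is called *optimal*.

## 3 Limits of Data Filtering

We address three questions. **Q1:** How much can selection gain? **Q2:** Which rank is optimal? **Q3:** How much can NormSim₂-D be improved? Full proofs are in Appendix A.

### 3.1 Tubes: The Best Selection in Every Dimension (Q1)

**Theorem 3.1 (Main).** *On the uniform pool, every rule with retention $\alpha$ satisfies*

$$\|\Delta_w\|_F\le\gamma^*(\alpha).$$

*Equality holds if and only if $w$ is almost everywhere the indicator of a tube of optimal rank. Consequently, $\operatorname{Gain}_\alpha(A)\le\gamma^*(\alpha)\|A^\circ\|_F$ for every symmetric $A$.*

*Proof sketch.* ① Stationarity leaves at most three eigenvalues. ② The second-order condition forces a middle eigenvalue to be simple. ③ A comparison with a Beta law shows that this remaining configuration is not a maximum.

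**A lower bound on the loss.** Consider the linear model of [1] with perfectly aligned latents $z^v=z^l=x$, where $x$ is uniform, and with $\operatorname{Tr}\Sigma_{\rm target}=1$. With regularizer $\rho$, the leading term of its test loss is $-\rho^{-1}\operatorname{Tr}(\Sigma_{\rm target}\Sigma_w)$. For every filter, this term is at least

$$-\rho^{-1}\left(1/d+\gamma^*(\alpha)\|\Sigma_{\rm target}^\circ\|_F\right).$$

NormSim₂ attains the bound when $\Sigma_{\rm target}=P/r$ and $r$ is optimal.

We can also identify the least favorable target. Let $\alpha_0=\mathbb P(|g|\ge1)=0.3173\ldots$, where $g$ is standard normal.

**Theorem 3.2.** *On the uniform pool with $\alpha<\alpha_0$, every symmetric $A$ satisfies*

$$\operatorname{Gain}_\alpha(A)\ge\gamma_{d-1}(\alpha)\|A^\circ\|_F,$$

*with equality for projections of rank $d-1$. Every traceless symmetric matrix of Frobenius norm at most $\gamma_{d-1}(\alpha)$ equals $\Delta_w$ for some rule with retention $\alpha$.*

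Some restriction on $\alpha$ is needed: the computation in Appendix A.1 violates this inequality at $d=3$, $\alpha=1/2$.

Numerically, at 20% retention and large $d$, the two theorems place the gain between about $0.98\|A^\circ\|_F/d$ and $2.28\|A^\circ\|_F/d$.

**Nonuniform pools.** Suppose the pool has density at most $K$ relative to uniform. Every selected distribution then has density at most $K/\alpha$, so it can be produced from the uniform pool at retention $\alpha/K$. Conversely, if the density is at least $1/K$ and $K\alpha<1$, the pool can reproduce every uniform selection at retention $K\alpha$. Under the respective assumptions,

$$\max_w\|\Delta_w\|_F\le\gamma^*(\alpha/K),\qquad \max_w\|\Delta_w\|_F\ge\gamma^*(K\alpha).\tag{1}$$

**Finite pools.** For fixed $\alpha$ the gains have order $1/d$. By the next result, both theorems hold to leading order once the pool has $N\gg d^2$ samples, even for subsets chosen in hindsight.

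**Proposition 3.3.** *For $N$ independent uniform samples with $\alpha N$ an integer,*

$$\mathbb E\sup_{A=A^\circ,\ \|A\|_F=1}\left|\max_{|S|=\alpha N}\operatorname{Tr}(A\Sigma_S)-\operatorname{Gain}_\alpha(A)\right|\le\frac8{\alpha\sqrt N}.$$

### 3.2 The Optimal Rank: A Transition at One Half (Q2)

Since $\Delta_{1-w}=-\frac{\alpha}{1-\alpha}\Delta_w$, rank $r$ is optimal at $\alpha$ exactly when rank $d-r$ is optimal at $1-\alpha$.

**Theorem 3.4.** *On the uniform pool:*

1. *The smallest optimal rank is nondecreasing in $\alpha$.*
2. *If $\alpha<e^{-2}$, the only optimal rank is one.*
3. *If $\alpha<1/2$, every optimal rank is at most $7/(1-2\alpha)^2$.*
4. *Fix $s\in\mathbb R$ and let $\alpha=1/2-s/\sqrt d$. As $d\to\infty$, optimal ranks satisfy $r/d\to\varrho$, where*
$$\frac{1-2\varrho}{\sqrt{\varrho(1-\varrho)}}=\frac{6\sqrt\pi}{5}\,s.$$

The NormSim stage of [1] keeps two thirds of its input. At that rate, the target-free optimum on a uniform pool discards a tube of rank at most 63, however large $d$ is. It therefore suppresses a few directions and raises all the others equally.

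### 3.3 NormSim₂-D: A Gap That Smaller Steps Do Not Close (Q3)

**Theorem 3.5.** *Let $\alpha\le1/4$.*

1. *Suppose the pool has density at most $2$ relative to uniform, and its second moment is not $I/d$. For every schedule, the optimal excess is at most $C_0\ln^2(1/\alpha)$ times the excess of NormSim₂-D, where $C_0$ is absolute.*
2. *On the pool with density proportional to $1-\varepsilon x_1^2$, $0<\varepsilon\le1/2$, all schedules return the same set. As $\varepsilon\to0$, the ratio of optimal to achieved excess tends to $(\gamma^*/\gamma_{d-1})^2$. Moreover, as $\alpha\to0$,*
$$\liminf_{d\to\infty}\left(\frac{\gamma^*(\alpha)}{\gamma_{d-1}(\alpha)}\right)^2\ge(4-o(1))\ln^2(1/\alpha).$$

For a one-step schedule, this example is exactly the worst case as the density tends uniformly to one. Indeed, if the density is at least $1/K$ and $K\alpha<\alpha_0$, Theorem 3.2 guarantees a one-step shift of at least $\gamma_{d-1}(K\alpha)$.

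## 4 Conclusion and Limitation

On a uniform pool, tubes solve the target-free selection problem at every retention rate and in every dimension $d\ge3$. They also give the sharp ceiling on target-aware gains. On the pools of Theorem 3.5, the worst-case room for improving the excess of NormSim₂-D is $\Theta(\log^2(1/\alpha))$.

Real CLIP embeddings are anisotropic, and (1) is informative only for moderate density ratios. A larger target-free objective need not give a better trained model. We do not analyze s-CLIPLoss or NormSim$_\infty$, and we leave the least favorable target near $\alpha=1/2$ undetermined.

## A Detailed Proofs

### A.1 Theoretical Setup

The set $\{\Delta_w\}$ is convex, and it is compact by weak compactness of the set of rules. Its support function is Gain. By rotation invariance, it suffices to study

$$\Phi(\lambda)=\operatorname{Gain}_\alpha(\operatorname{diag}\lambda)\quad\text{on}\quad\{\lambda\perp\mathbf1,\ \|\lambda\|=1\}.$$

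The maximum of $\Phi$ on this sphere equals $\max_w\|\Delta_w\|_F$.

Let $\lambda$ be a maximizer or a minimizer. A nonconstant quadratic form has no atoms, so the best rule for $\lambda$ is unique almost everywhere. It is the indicator of $\{\sum_j\mu_jx_j^2\ge0\}$, where $\mu=\lambda-t\mathbf1$ has entries of both signs. Uniqueness makes $\Phi$ differentiable at $\lambda$, with gradient $\operatorname{diag}\Delta_w$. The Lagrange condition and homogeneity give

$$\nabla\Phi(\lambda)=\Phi(\lambda)\lambda,\qquad\Phi(\lambda)>0.\tag{2}$$

**A degenerate case.** Suppose $\mu$ has only two nonzero entries, $\mu_1$ and $\mu_d$. The rule then depends only on the angle of $(x_1,x_d)$, which is independent of the other coordinates. By (2), the other $\lambda_j$ vanish. Thus $t=0$, $\lambda_1=-\lambda_d$ and $\alpha=1/2$, and

$$\Phi^2=\tfrac12\left(\mathbb E|x_1^2-x_d^2|\right)^2=\frac8{\pi^2d^2}.$$

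A coordinate on the two-dimensional sphere is uniform on $[-1,1]$. Hence the set $\{4x_1^2\ge x_1^2+x_2^2+x_3^2\}$ has mass $1/2$ and shift $\frac3d\operatorname{diag}(\frac14,-\frac18,-\frac18,0,\dots,0)$. Its excess is $27/(32d^2)>8/(\pi^2d^2)$.

This case is therefore never a maximum, and it does not occur when $\alpha<\alpha_0$. From now on, $\mu$ has at least three nonzero entries.

**Derivatives.** Let $g_j$ be independent standard normals. Put $G_j=g_j^2/2$, $Y=\sum_j\mu_jG_j$ and $\Psi(\mu)=\mathbb EY_+$. The variational formula for an upper-tail mean [10], with the independence of a Gaussian vector's length and direction, gives

$$\Phi(\lambda)=\min_t\left\{t+\frac2{d\alpha}\Psi(\lambda-t\mathbf1)\right\}-\frac1d\sum_j\lambda_j.\tag{3}$$

Let $\xi,\xi'$ be further independent standard exponentials. Define $h(s)=\mathbb P(Y+s\xi>0)$, and let $H(s,s')$ be the density of $Y+s\xi+s'\xi'$ at zero. Weighting a gamma density by its variable raises its shape by one, so

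$$\partial_j\Psi=\tfrac12h(\mu_j),\qquad \partial_i\partial_j\Psi=\tfrac14(1+2\cdot\mathbf1_{i=j})H(\mu_i,\mu_j).$$

To justify this, add a small Gaussian to $Y$ and use Fourier inversion. The characteristic function $\phi(v)=\prod_j(1-iv\mu_j)^{-1/2}$ is $O(|v|^{-3/2})$, locally uniformly in $\mu$. The smoothed derivatives therefore converge locally uniformly, so $\Psi$ is $C^2$ near $\mu$. The same bound makes $H$ continuous.

For any $X$ independent of $\xi$ with bounded continuous density, direct integration gives

$$\mathbb P(X+s\xi>0)-\mathbb P(X>0)=s f_{X+s\xi}(0).$$

Adding $s\xi$ and $s'\xi'$ in both orders yields

$$h(s)-h(s')=(s-s')H(s,s'),\qquad h'(s)=H(s,s).$$

With $\sigma=d\alpha\Phi(\lambda)>0$, condition (2) becomes

$$h(\mu_j)=\alpha+\sigma(\mu_j+t)\quad\text{for all }j.\tag{4}$$

**Blocks.** Let $\nu_1>\nu_2>\cdots$ be the distinct entries of $\mu$, with multiplicities $n_b$. Define

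$$M=\frac4\sigma\nabla^2\Psi(\mu),\qquad k_b=\frac{h'(\nu_b)}\sigma,\qquad y_b=(n_b+2)k_b-n_b,\qquad T=\sum_j\mu_j.$$

Note that $y_b-2$ has the sign of $k_b-1$.

By (4), the entries of $M$ between different blocks equal $1$. Within block $b$, they equal $3k_b$ on the diagonal and $k_b$ off it. For a vector $v$ constant on blocks,

$$(Mv)_b=\sum_cn_cv_c+y_bv_b.$$

Homogeneity of $\Psi$ gives $M\mu=0$, that is,

$$y_b\nu_b=-T.\tag{5}$$

Since $\mathbf1^\top M\mathbf1>0$, the implicit function theorem applied to (3) gives

$$\nabla^2\Phi=\frac\Phi2C,\qquad C=M-\frac{M\mathbf1\mathbf1^\top M}{\mathbf1^\top M\mathbf1}.$$

Differentiating twice along great circles shows that, on $\{\mathbf1,\mu\}^\perp$, we have $C\preceq2I$ at a maximum and $C\succeq2I$ at a minimum. A zero-sum vector supported in block $b$ is an eigenvector of $C$ with eigenvalue $2k_b$. Therefore

$$n_b\ge2\quad\Longrightarrow\quad y_b\le2\text{ at a maximum},\quad y_b\ge2\text{ at a minimum}.\tag{6}$$

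**Lemma A.1.** *There are at most three blocks. If there are three, then $y_1<2$, $y_2>2$ and $y_3<2$.*

*Proof.* The variable $-Y$ is a sum of independent real multiples of gamma variables, so it is self-decomposable. Every self-decomposable law is unimodal [11]. Let $f$ be its continuous density. Then $h'(0)=f(0)$, and for $s>0$,

$$h'(\pm s)-\sigma=s^{-2}\int_0^\infty(f(\pm v)-\sigma)\,v\,e^{-v/s}\,dv.$$

A nonzero Laplace transform has at most as many zeros as the transformed function has sign changes [12]. By unimodality, $f-\sigma$ has at most two sign changes on the two open half-lines together. It has at most one if $f(0)=\sigma$. Thus $h'=\sigma$ has at most two real solutions.

By Rolle's theorem, $h(s)-\alpha-\sigma(s+t)$ has at most three zeros. If it has three, its two critical points lie strictly between them, so all three zeros are simple. Since $h$ is bounded and $\sigma>0$, the derivatives at these zeros have signs $-,+,-$. ∎

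### A.2 Proof of Theorem 3.1

Suppose a maximizer has three blocks. By (6) and Lemma A.1, $n_2=1$. Taking complements replaces $(\alpha,\mu)$ by $(1-\alpha,-\mu)$ and preserves maximality, so we may assume $\nu_2\ge0$.

The three-dimensional space of block-constant vectors is invariant under $C$, and $C$ annihilates $\mathbf1$ and $\mu$. The remaining eigenvalue on this space is the trace. Since $(M\mathbf1)_b=d+y_b$, it equals

$$\Lambda=\sum_{b=1}^3(1-\pi_b)y_b,\qquad \pi_b=\frac{n_b(d+y_b)}{\mathbf1^\top M\mathbf1}.\tag{7}$$

We show that $\Lambda>2$, which contradicts maximality.

**The case $\nu_2=0$.** Here $d\ge4$, and (5) gives $y_1=y_3=0$. We have

$$v\phi'(v)=\tfrac12\phi(v)\sum_j\left((1-iv\mu_j)^{-1}-1\right).$$

Also, $H(\mu_j,0)=\sigma$ for each of the $d-1$ nonzero entries, and $H(0,0)=k_2\sigma$. By Fourier inversion, the identity $\int(v\phi)'\,dv=0$ reads

$$k_2+\tfrac{d-1}2(1-k_2)=0.$$

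Hence $y_2=2d/(d-3)$ and $\pi_2=1/(d-2)$, so $\Lambda=2d/(d-2)>2$.

**The case $\nu_2>0$.** By (5), $T<0$ and $y_3<0<y_1<2<y_2$. Put

$$z=-y_3,\qquad m_b=\frac{n_b}{|y_b|},\qquad m=m_1+m_2,\qquad \delta=y_2-y_1,$$

$$\ell_1=y_1+z,\qquad\ell_2=y_2+z,\qquad B=m_1\ell_1+m_2\ell_2,\qquad L=B+\ell_1+\ell_2.$$

Substituting (5) into $T=\sum_bn_b\nu_b$ gives $m_3=m+1$. Hence $d=B+z$.

*Step 1: two moments match.* Write $Y/|T|=X_1+X_2-X_3$, where the $X_b$ are independent gamma variables with shapes $n_b/2$ and rates $|y_b|$. Adding $\nu_b\xi$ to $Y$ raises the shape of $X_b$ by one. This multiplies its density at $s$ by $2s/m_b$.

Parametrize the plane $X_1+X_2=X_3$ by $(su,s\bar u,s)$, where $\bar u=1-u$, and integrate over $s$. We obtain

$$H(\nu_1,\nu_2):H(\nu_1,\nu_3):H(\nu_2,\nu_3)
=\frac{\mathbb E_q[u\bar u]}{m_1m_2}:\frac{\mathbb E_qu}{m_1m_3}:\frac{\mathbb E_q\bar u}{m_2m_3},$$

where $q$ is the probability density on $(0,1)$ given by

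$$q(u)\propto u^{n_1/2-1}\bar u^{n_2/2-1}\ell(u)^{-d/2-1},\qquad \ell(u)=\ell_1u+\ell_2\bar u.$$

All three values of $H$ equal $\sigma$. Therefore

$$\mathbb E_qu=\frac{m_1}m,\qquad \mathbb E_q[u\bar u]=R:=\frac{m_1m_2}{m(m+1)}.$$

Thus $q$ has the same first two moments as the $\mathrm{Beta}(m_1,m_2)$ density, which we call $\beta$.

*Step 2: the third moments are ordered.* Up to an additive constant,

$$\ln(q/\beta)=(n_1/2-m_1)\ln u+(n_2/2-m_2)\ln\bar u-(d/2+1)\ln\ell.$$

Since $y_1<2<y_2$, this tends to $+\infty$ at $0$ and to $-\infty$ at $1$. Its derivative multiplied by $u\bar u\ell$ is a nonzero polynomial of degree at most two. So $q-\beta$ has at most three zeros.

Orthogonality to all quadratics forces at least three sign changes. The signs of $q-\beta$ are therefore $+,-,+,-$. Integrating against the monic cubic with these three zeros gives

$$\eta:=\mathbb E_\beta u^3-\mathbb E_qu^3>0.$$

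*Step 3: two algebraic relations.* Define the positive numbers

$$U=(m_2+1)(2-y_1),\qquad V=(m_1+1)(y_2-2),\qquad J=(m+2)\delta\eta/R.$$

We claim that

$$\ell_2U-\ell_1V=(2-n_3)J,\qquad J\le\frac{V-U}{m+1}.\tag{8}$$

Integrating the derivative of $u^{n_1/2}\bar u^{n_2/2}\ell^{p-d/2}$ gives

$$(d-2p)\,\delta\,\mathbb E_q[u\bar u\ell^p]=\mathbb E_q[(n_2u-n_1\bar u)\ell^{p+1}].\tag{9}$$

For $p=1$, this says that the polynomial

$$\Pi=(n_2u-n_1\bar u)\ell^2-(d-2)\delta u\bar u\ell$$

has $\mathbb E_q\Pi=0$. It has degree at most three and cubic coefficient $(2-n_3)\delta^2$. Hence $\mathbb E_\beta\Pi=(2-n_3)\delta^2\eta$.

With $B_2=m_1\ell_1^2+m_2\ell_2^2$, the Beta moment formulas give

$$\begin{aligned}
\mathbb E_\beta[m_2u\ell^2]&=\tfrac R{m+2}\left((B+\ell_1)^2+B_2+\ell_1^2\right),\\
\mathbb E_\beta[m_1\bar u\ell^2]&=\tfrac R{m+2}\left((B+\ell_2)^2+B_2+\ell_2^2\right),\\
\mathbb E_\beta[u\bar u\ell]&=\tfrac R{m+2}L.
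\end{aligned}$$

Now use $n_b=m_b(\ell_b-z)$ for $b=1,2$, together with $d=B+z$ and $BL=B^2+B_2+m\ell_1\ell_2$:

$$\begin{aligned}
\frac{m+2}{\delta R}\mathbb E_\beta\Pi&=B^2+B_2-2\ell_1\ell_2+(2z-d+2)L\\
&=(z+2)L-(m+2)\ell_1\ell_2\\
&=\ell_2U-\ell_1V.
\end{aligned}$$

This proves the equality in (8).

For $p=-1$, equation (9) gives $\mathbb E_q[u\bar u/\ell]=(m+1)R/(d+2)$. By Cauchy–Schwarz, $\mathbb E_q[u\bar u\ell]\ge R(d+2)/(m+1)$. Since $\mathbb E_\beta[u\bar u\ell]-\mathbb E_q[u\bar u\ell]=\delta\eta$, we get

$$J\le L-\frac{(m+2)(d+2)}{m+1}=\frac{V-U}{m+1}.$$

*Step 4: the eigenvalue exceeds two.* For $b=1,2$, put $\omega_b=\pi_b\ell_b/y_b$. The identity $\mu^\top M\mathbf1=0$ gives $\sum_{b=1}^3\pi_b/y_b=0$, so $\omega_1+\omega_2=1$. Formula (7) becomes

$$\Lambda=y_1+y_2-\pi_1\ell_1-\pi_2\ell_2=\omega_1y_2+\omega_2y_1.$$

Hence $\Lambda-2$ has the sign of

$$\Omega_1\ell_1V-\Omega_2\ell_2U,\qquad \Omega_b=\frac{n_b(d+y_b)}{n_b+y_b}.$$

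Since $n_1\ge n_2=1$ and $d\ge3$,

$$\frac{\Omega_1}{\Omega_2}\ge1+\frac{(d-1)\delta}{(1+y_1)(d+y_2)}\ge1+\frac{2\delta}{(1+y_1)(3+y_2)}.$$

If $n_3\ge2$, then (8) gives $\ell_2U\le\ell_1V$, and $\Lambda>2$ follows.

If $n_3=1$, then $z=1/(m+1)$, and (8) gives $(\ell_2+z)U\le(\ell_1+z)V$. Also $\ell_1/z=1+y_1(m+1)\ge2+y_1$. Therefore

$$\frac{\ell_2U}{\ell_1V}\le1+\frac{z\delta}{\ell_1(\ell_2+z)}\le1+\frac\delta{(2+y_1)y_2}.$$

This is less than $\Omega_1/\Omega_2$, because $y_1<2<y_2$ implies

$$\frac{2+y_1}{1+y_1}\cdot\frac{2y_2}{3+y_2}>\frac43\cdot\frac45>1.$$

Again $\Lambda>2$.

Every maximizer of $\Phi$ thus has two blocks. If $w$ maximizes $\|\Delta_w\|_F$, then $A=\Delta_w/\|\Delta_w\|_F$ maximizes Gain among traceless unit matrices, and $w$ is its unique best rule. Since $A$ has two eigenvalues, $w$ is a tube, necessarily of optimal rank. The bound on Gain follows by Cauchy–Schwarz. ∎

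### A.3 Proof of Theorem 3.2

Take a minimizer of $\Phi$. We use that the distribution function of $g^2$ is concave on $[0,\infty)$.

First, it is impossible that $\mu$ has exactly one positive entry and $T\ge0$. In that situation,

$$\alpha=\mathbb P\Big(g_1^2\ge\sum_{j>1}c_jg_j^2\Big),\qquad c_j\ge0,\quad\sum_jc_j\le1,$$

and Jensen's inequality gives $\alpha\ge\alpha_0$.

Suppose there are three blocks. Lemma A.1 and (6) give $n_1=n_3=1$. If $\nu_2\le0$, then $T=-y_2\nu_2\ge0$, which we just excluded.

If $\nu_2>0$, then $-T=y_1\nu_1<2\nu_1$, so $|\nu_3|<3\nu_1+(d-2)\nu_2$. Thus $\alpha\ge\mathbb P(g_d^2\le X)$, where $X$ is a convex combination of $g_1^2/3,g_2^2,\dots,g_{d-1}^2$. Concavity gives

$$\alpha\ge\min\{\mathbb P(g_d^2\le g_1^2/3),\,1/2\}=1/3>\alpha_0,$$

a contradiction.

There are therefore two blocks, with $\nu_1>0>\nu_2$. If $n_2\ge2$, then (6) gives $y_2\ge2$, so $T>0$ and $y_1<0$. By (6) again, $n_1=1$, which is the excluded situation. Hence $n_1=d-1$, and the minimum is $\gamma_{d-1}(\alpha)$.

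The last assertion follows because a compact convex set contains every ball whose support function lies below its own. ∎

### A.4 Proof of Proposition 3.3

Both quantities equal

$$\min_{|t|\le1}\left\{t+\alpha^{-1}\mathbb E(x^\top Ax-t)_+\right\},$$

under the empirical and uniform measures respectively. Symmetrization and contraction for the 1-Lipschitz function $(\cdot)_+$ each cost a factor of two [13]. With independent signs $\epsilon_i$, the expected supremum is therefore at most

$$\frac4{\alpha N}\,\mathbb E\left(\Big\|\sum_i\epsilon_ix_ix_i^\top\Big\|_F+\Big|\sum_i\epsilon_i\Big|\right)\le\frac8{\alpha\sqrt N}.\qquad∎$$

### A.5 Proof of Theorem 3.4

Let $Z$ be $D$ standardized to mean zero and variance one, with density $f$. Put $W_r(\alpha)=\mathbb E[Z\mathbf1_{Z\ge z}]$, where $\mathbb P(Z\ge z)=\alpha$. Then $\alpha\gamma_r=W_r\sqrt{2/(d(d+2))}$, so optimal ranks maximize $W_r$.

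The Beta density satisfies $(\tau_rf)'=-zf$, where

$$\tau_r(z)=1+\tfrac2d(1-z^2)+\kappa_rz,\qquad \kappa_r=\frac{(d-2r)\sqrt{2(d+2)}}{d\sqrt{r(d-r)}}.$$

Consequently,

$$W_r=\tau_r(z)f(z),\qquad W_r'=z,\qquad W_r''=-\frac1{f(z)}=-\frac{\tau_r(z)}{W_r}.$$

**Part 1.** For $r<r'$, let $F=W_r-W_{r'}$, which vanishes at $0$ and $1$. At a critical point of $F$, the two quantiles have a common value $z$. Since $\kappa_r>\kappa_{r'}$, the difference $\tau_r(z)-\tau_{r'}(z)$ has the sign of $z$.

The formula for $W''$ now shows that a negative local minimum of $F$ has $z<0$, while a nonnegative interior local maximum has $z\ge0$. As $z$ decreases with $\alpha$, no such maximum lies to the right of such a minimum. So once $F$ is negative, it stays negative until $\alpha=1$. Apply this with $r'$ equal to the smallest optimal rank.

**Part 2.** For an optimal tube, the two entries of $\mu$ are proportional to $1-\theta$ and $-\theta$. By (5), $y_1=(d\theta-r)/(1-\theta)$. If $r\ge2$, then (6) gives

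$$\theta\le\frac{r+2}{d+2}=\frac{\mathbb ED^2}{\mathbb ED}.\tag{10}$$

The reciprocal hazard rate of $D$ at $v$ is

$$(1-v)\int_0^1\left(1+u\frac{1-v}v\right)^{a-1}(1-u)^{b-1}\,du,$$

which decreases in $v$ because $a\ge1$. Hence $D$ has the law of $\chi(\xi)$, where $\xi$ is standard exponential and $\chi$ is increasing and concave with $\chi(0)=0$. For all $v\ge0$, concavity gives

$$\chi(v)(\chi(v)-\chi(2))\le\chi'(2)\chi(v)(v-2)\le\tfrac12\chi'(2)\chi(2)\,v(v-2).$$

Since $\mathbb E[\xi(\xi-2)]=0$, we obtain $\mathbb ED^2\le\chi(2)\mathbb ED$. By (10), $\theta\le\chi(2)$, so $\alpha\ge e^{-2}$.

**Part 3.** We may assume $r\ge4$, so $a\ge2$. Put $X=D/(1-D)$. The logarithmic derivative of the density of $\ln(1+X)$ is $(a-1)/(e^v-1)-b$, a convex function. At equal distances from the mode, the density is therefore at least as large on the right as on the left. This gives $\mathbb P(X\ge(a-1)/b)\ge1/2$.

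The variable $X$ is a ratio of independent gamma variables of shapes $a$ and $b$. So the density of $\ln X$ is at most $a^ae^{-a}/\Gamma(a)\le\sqrt{a/(2\pi)}$. By (10),

$$\alpha\ge\mathbb P\left(X\ge\frac{a+1}b\right)\ge\frac12-\sqrt{\frac a{2\pi}}\ln\frac{a+1}{a-1}\ge\frac12-\frac{2\ln3}{\sqrt{\pi r}}.$$

The claim follows from $16\ln^2(3)/\pi<7$.

**Part 4.** Let $\varsigma(a)>0$ be the remainder in Stirling's formula for $\ln\Gamma(a)$, so that $\varsigma(a)\sim1/(12a)$. Then

$$\max_\alpha W_r=\mathbb EZ_+=\sqrt{\frac{1+2/d}{2\pi}}\;e^{\varsigma(d/2)-\varsigma(a)-\varsigma(b)}.\tag{11}$$

Consider any sequence with $r,d-r\to\infty$, and write $\kappa=\kappa_r\to0$. Equation (11) and $(\tau_rf)'=-zf$ show that $f$ converges locally uniformly to the normal density. Since $1/a+1/b=\kappa^2/(1+2/d)+8/d$,

$$\sqrt{2\pi}\,\mathbb EZ_+=1+\frac1{2d}-\frac{\kappa^2}{12}+o(\kappa^2+1/d).$$

Stein's equation $\psi'-z\psi=\mathbf1_{z\ge0}-1/2$ has a bounded solution with $|\psi'|\le1$ [14]. Integrating it against $z^3-3z$ under the normal law gives $\mathbb E[g\psi'(g)]=1/(3\sqrt{2\pi})$. Hence

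$$\mathbb P(Z\ge0)-\frac12=\mathbb E[(1-\tau_r(Z))\psi'(Z)]=-\frac\kappa{3\sqrt{2\pi}}+o(|\kappa|)+O(1/d).$$

Expand $W_r$ about its maximum at $\mathbb P(Z\ge0)$. With $\zeta=s\sqrt{2\pi/d}$,

$$\begin{aligned}
\sqrt{2\pi}\,W_r(\alpha)&=1+\frac1{2d}-\frac{\kappa^2}{12}-\frac12\left(\zeta-\frac\kappa3\right)^2+o(\kappa^2+1/d)\\
&=c_d-\frac5{36}\left(\kappa-\frac65\zeta\right)^2+o(\kappa^2+1/d),
\end{aligned}$$

where $c_d\to1$ does not depend on $r$.

In particular, rank $\lfloor\varrho d\rfloor$ gives $\sqrt{2\pi}W_r\to1$. By (11), a bounded rank or corank gives a strictly smaller limit superior. So the expansion applies to optimal ranks.

Comparing an optimal rank with $\lfloor\varrho d\rfloor$ gives $(\kappa-6\zeta/5)^2=o(\kappa^2+1/d)$. Thus $\sqrt d\,\kappa\to\frac65\sqrt{2\pi}\,s$, which is the stated limit for $r/d$. ∎

### A.6 Proof of Theorem 3.5

**Part 1.** The Carbery–Wright inequality [15] states that a nonzero quadratic polynomial $Q$ in a standard Gaussian vector satisfies $\mathbb P(|Q|\le\epsilon\|Q\|_2)\le C_1\sqrt\epsilon$, with $C_1$ absolute.

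Let $g$ be standard Gaussian in $\mathbb R^d$. For traceless $A$ with $\|A\|_F=1$ and any $t$, the polynomial $g^\top(A-tI)g$ has variance at least two. Also $\mathbb P(\|g\|^2>32d)\le1/32$. Writing $x=g/\|g\|$, we find an absolute $c_0>0$ such that

$$\{|x^\top Ax-t|\le c_0/d\}$$

has uniform measure at most $1/16$. Its pool mass is then at most $1/8$.

Write $\Delta_i=\Sigma_{S_i}-I/d$ and $Q_i=x^\top\Delta_ix/\|\Delta_i\|_F$. Since $\mathbb E[Q_i\mid S_i]=\|\Delta_i\|_F$,

$$\begin{aligned}
\|\Delta_{i+1}\|_F&\ge\mathbb E[Q_i\mid S_{i+1}]\\
&=\|\Delta_i\|_F+\frac{p_i-p_{i+1}}{p_i}\Big(\mathbb E[Q_i\mid S_{i+1}]-\mathbb E[Q_i\mid S_i\setminus S_{i+1}]\Big).
\end{aligned}$$

In particular, $\Delta_i$ never vanishes, so ties have mass zero.

If $p_i\ge1/2$, either the retained or the discarded part has mass at least $1/4$. At least half of that part has score more than $c_0/d$ from the threshold. The difference of conditional means is therefore at least $c_0/(2d)$. These steps remove total mass at least $1/2$, so $\|\Delta_n\|_F\ge c_0/(4d)$.

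By (1) and Theorem 3.4(2), every rule has shift at most $\gamma_1(\alpha/2)$. On the uniform sphere $dx_1^2=\mathbb E[g_1^2\mid x]$, so $\mathbb Ee^{dx_1^2/4}\le\sqrt2$. Jensen's inequality gives

$$\gamma_1(\alpha/2)\le\sqrt{\frac32}\,\frac4d\ln\frac{2\sqrt2}\alpha.$$

Squaring the ratio of the two bounds proves Part 1.

**Part 2.** The pool is invariant under orthogonal maps that preserve the first coordinate axis, and $\mathbb Ex_1^2<1/d$. The first step therefore removes the largest values of $x_1^2$. This preserves both properties. By induction, every schedule returns the band $\{|x_1|\le v\}$ of mass $\alpha$.

As $\varepsilon\to0$, the norm of its shift tends to $\gamma_{d-1}(\alpha)$. By (1), the optimum tends to $\gamma^*(\alpha)$.

On the uniform pool, a band has $0\le\mathbb E[x_1^2\mid\text{band}]\le1/d$. Hence $\gamma_{d-1}\le1/\sqrt{d(d-1)}$.

For the rank-one tube, $\gamma_1\ge\theta-1/d$. As $d\to\infty$, $d\theta$ tends to the upper $\alpha$-quantile of $g_1^2$, which is $(2+o(1))\ln(1/\alpha)$ as $\alpha\to0$. The stated bound follows from $\gamma^*\ge\gamma_1$. ∎
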